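\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\tn}{tn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\pr}{pr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Averaged alternating reflections for more than two sets\\ in spaces of constant curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The averaged alternating reflection method finds a common point of two intersecting closed convex sets in hyperbolic space. We show that this does not extend to the standard parallel form of the method for several sets. In every model space of nonzero curvature and dimension at least three, that form can cycle for three totally geodesic discs with a single common point. In our three-dimensional examples the discs meet at small angles of order $\theta$, and the largest ball of convergence about the solution has radius of exact order $\theta^{1/6}$. In the hyperbolic plane, cycles occur once the number of sets, with repetitions allowed, is large enough. If the Karcher mean used by the method is replaced by the linear centroid, the shadow sequence converges to a common point for any finite number of sets, globally in negative curvature and locally in positive curvature.
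\end{abstract}

\section{Introduction}

A convex feasibility problem asks for a common point of finitely many closed convex sets. For two sets $A$ and $B$ in a Hilbert space, the averaged alternating reflection (AAR) method, also called the Douglas--Rachford method, iterates the mapping $(I+R_AR_B)/2$, where $R_A$ and $R_B$ are the reflections in the sets. If the sets intersect, the iterates converge weakly, and projecting the limit onto $B$ gives a solution \cite{LM,BCL}. Fern\'andez-Le\'on and Nicolae \cite{FN} carried the method over to the model spaces $M_k^n$ of constant curvature $k$. They proved that reflections in closed convex sets are nonexpansive there. From this they obtained convergence for $k\le0$ and, for $k>0$, a result on cluster points under an additional invariance assumption.

The usual way to treat $m$ sets $C_1,\dots,C_m$ goes back to Pierra \cite{Pi}. One applies the two-set method in the $m$th power of the space to the product $C_1\times\dots\times C_m$ and the diagonal. We call this the parallel AAR method. Bergmann, Persch and Steidl \cite{BPS} introduced it on symmetric Hadamard manifolds, more generally for sums of convex functions. In that setting the projection onto the diagonal is given by the Karcher mean. Relying on the nonexpansivity of reflections in model spaces, they state that the reflection in the diagonal is nonexpansive when the curvature is constant, and they deduce convergence for their image restoration functional. The survey \cite[Section 4.3.3]{BLPS} also records constant curvature as the settled case. Accelerated parallel variants appear in \cite{SSG}, where the analysis again rests on nonexpansivity. However, a power of $M_k^n$ does not have constant curvature when $k\ne0$ and $m,n\ge2$, so the results of \cite{FN} do not apply to it.

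In this paper we show that the passage from two sets to three fails. For $k\ne0$, $n\ge2$ and $m\ge3$, the reflection in the diagonal is not nonexpansive. Our main result, Theorem \ref{main}, shows that the method itself breaks down. For every $k\ne0$, every $m\ge3$ and every constant relaxation parameter in $(0,1)$, there are $m$ compact convex sets in $M_k^3$ with a single common point for which the method cycles without finding that point. When $m=3$ the sets are three totally geodesic discs. If the discs meet at angles of order $\theta$, the cycle lies at distance of order $\theta^{1/6}$ from the solution, and all orbits starting in a ball of comparable radius converge. So no bound on the initial distance that is independent of the sets can restore convergence.

A different construction gives cycles of the unrelaxed method in the hyperbolic plane for all large $m$ (Theorem \ref{plane}). Hence, for $k\le0$, the parallel method solves every consistent problem in $M_k^n$ if and only if $M_k^n$ is isometric to a Euclidean space. In the Appendix we change the mean and recover convergence of the shadow sequence for all $m$, globally for $k<0$ and locally for $k>0$.

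Cycles of the Douglas--Rachford method are known for nonconvex sets in Euclidean space \cite{BN}. For convex sets, Lytchak and Petrunin \cite{LP} constructed a Hadamard space in which cyclic projections are not asymptotically regular. We know of no earlier example of nonconvergence for intersecting convex sets in a model space. Our examples are particular orbits, and we make no claim about generic starting points or about the specific functional of \cite{BPS}. Small $m\ge3$ in the hyperbolic plane, and $m\ge 3$ in the two-dimensional sphere, are not settled here.

\section{Preliminaries}

We refer to \cite{BH} for the model spaces $M=M_k^n$. We write $(1-\lambda)x+\lambda y$ for the point of the geodesic segment $[x,y]$ at distance $\lambda d(x,y)$ from $x$. The symmetry of $M$ about a point $a$ is the isometry $\sigma_ax=\exp_a(-\log_ax)$. If $C$ is nonempty, closed and convex, with metric projection $P_C$, the {\it reflection} in $C$ is $R_Cx=\sigma_{P_Cx}x$.

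\begin{pro}[\cite{FN}, Proposition 3.1]\label{fn}
Let $C\subseteq M_k^n$ be nonempty, closed and convex, and let $x,y\in M_k^n$. If $k>0$, assume that $x$ and $y$ are at distance less than $\pi/(2\sqrt k)$ from $C$. Then $d(R_Cx,R_Cy)\le d(x,y)$.
\end{pro}

Give $M^m$ the Riemannian product metric, let $D$ be its diagonal, and put $\bar a=(a,\dots,a)$ for $a\in M$. The projection of $x=(x_1,\dots,x_m)$ onto $D$ is $\bar\mu$, where the {\it Karcher mean} $\mu=\mu(x)$ minimizes $\sum_id(\cdot,x_i)^2$. It depends smoothly on $x$ and is characterized by
\begin{equation}\label{karcher}
\sum_{i=1}^m\log_\mu x_i=0
\end{equation}
(see \cite{Ka}). For $k>0$ we use these facts only when all the points involved lie in a small ball. Thus $R_Dx=(\sigma_\mu x_1,\dots,\sigma_\mu x_m)$.

Given nonempty closed convex sets $C_1,\dots,C_m$ and $\lambda\in(0,1)$, the {\it parallel AAR method} generates $x^{j+1}=Tx^j$, where
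\begin{equation}\label{method}
(Tx)_i=(1-\lambda)x_i+\lambda R_{C_i}\sigma_{\mu(x)}x_i,\qquad i=1,\dots,m.
\end{equation}
The unrelaxed method has $\lambda=1/2$. The {\it shadow sequence} is $(\mu(x^j))$. If $k\le0$ and $Tx=x$, then both $\mu(x)$ and $P_{C_i}\sigma_{\mu(x)}x_i$ are the midpoint of $[x_i,\sigma_{\mu(x)}x_i]$. Hence $\mu(x)\in\bigcap_iC_i$.

When $k\ne0$ we rescale, in all proofs, so that $k=\pm1$. The symbols $\sn,\cs,\tn$ mean $\sin,\cos,\tan$ if $k=1$, and $\sinh,\cosh,\tanh$ if $k=-1$. On $\R^{n+1}$ consider the form
\[
\langle a,b\rangle=ka_0b_0+a_1b_1+\dots+a_nb_n .
\]
Then $M$ is the component of $\{a:\langle a,a\rangle=k\}$ that contains $(1,0,\dots,0)$, and
\begin{equation}\label{linear}
\cs d(a,b)=k\langle a,b\rangle,\qquad \sigma_ab=2k\langle a,b\rangle a-b.
\end{equation}
Let $e=(0,\dots,0,1)$ and $\Sigma=M\cap e^\perp$. The point $(\cs\rho)X+(\sn\rho)e$, with $X\in\Sigma$, has {\it Fermi coordinates} $(X,\rho)$. In these coordinates a tangent vector is a pair $(\xi,\eta)\in T_X\Sigma\times\R$, of squared length $\cs^2\rho\,|\xi|^2+\eta^2$. We shall need the function
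\begin{equation}\label{h}
h(\rho)=\frac{\rho}{\tn\rho}=1-\frac{k\rho^2}{3}-\frac{\rho^4}{45}-\frac{2k\rho^6}{945}+O(\rho^8).
\end{equation}

\section{Main results}

\subsection{Reflecting in the diagonal}

For two sets, convergence of the parallel method follows from Proposition \ref{fn}.

\begin{pro}\label{two}
Let $k\le0$, $m=2$ and $C_1\cap C_2\ne\emptyset$. Then every orbit of $T$ converges, and its shadow sequence converges to a point of $C_1\cap C_2$.
\end{pro}

\begin{proof}
The mean of two points is their midpoint, so $R_D$ exchanges them. The mapping $(x_1,x_2)\mapsto(R_{C_1}x_2,R_{C_2}x_1)$ is nonexpansive and fixes $\bar a$ for $a\in C_1\cap C_2$. On a Hadamard manifold, the Krasnoselski--Mann iteration of a nonexpansive mapping that has a fixed point, with constant parameter in $(0,1)$, converges to a fixed point \cite[Theorem 6.2.1]{Ba}. The assertion on the shadows follows from the continuity of $\mu$.
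\end{proof}

For more sets, we compute the differential of $R_D$ at collinear configurations.

\begin{lemma}\label{jacobi}
Let $k=\pm1$, and let $x_i=(X,\rho_i)$ in Fermi coordinates, where the $\rho_i$ are small and $\sum_i\rho_i=0$. Then $\mu(x)=X$ and $(R_Dx)_i=(X,-\rho_i)$. The differential of $R_D$ at $x$ sends $(\xi_i,\eta_i)_i$ to $(2\bar\xi-\xi_i,2\bar\eta-\eta_i)_i$, where
\[
\bar\xi=\frac{\sum_ih(\rho_i)\xi_i}{\sum_ih(\rho_i)},\qquad \bar\eta=\frac1m\sum_i\eta_i .
\]
\end{lemma}

\begin{proof}
The first assertion follows from (\ref{karcher}). Vary $x$, and let $(\bar\xi,\bar\eta)$ denote the resulting variation of $\mu$. The geodesic $t\mapsto\exp_\mu(t\log_\mu x_i)$ varies by a Jacobi field whose values at $0$, $1$ and $-1$ are the variations of $\mu$, $x_i$ and $(R_Dx)_i$. Its component in the direction $\partial_\rho$ is $\bar\eta+t(\eta_i-\bar\eta)$. Its orthogonal component, transported to $T_X\Sigma$, is
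\[
\cs(t\rho_i)\,\bar\xi+\frac{\sn(t\rho_i)}{\tn\rho_i}\,(\xi_i-\bar\xi),
\]
where the quotient means $t$ if $\rho_i=0$. By (\ref{karcher}), the derivatives of these fields at $t=0$ add up to zero. That is, $\sum_i(\eta_i-\bar\eta)=0$ and $\sum_ih(\rho_i)(\xi_i-\bar\xi)=0$. Evaluating the fields at $t=-1$ completes the proof.
\end{proof}

\begin{pro}
If $k\ne0$, $n\ge2$ and $m\ge3$, then $R_D$ is not nonexpansive on any neighborhood of a point of $D$.
\end{pro}

\begin{proof}
Take $(\rho_i)=(\rho,-\rho,0,\dots,0)$ with $\rho\neq0$ small. On the variations with all $\eta_i=0$, the differential acts as a linear involution. The squared norm is $\sum_i\cs^2\rho_i\,|\xi_i|^2$ at both $x$ and $R_Dx$. The two eigenspaces are $\{\xi_1=\dots=\xi_m\}$ and $\{\sum_ih(\rho_i)\xi_i=0\}$. They are orthogonal only if $h(\rho)=\cs^2\rho$, that is, $2\rho=\sn2\rho$, which is false. An involution whose eigenspaces are not orthogonal has norm greater than $1$.
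\end{proof}

\subsection{Cycles and the radius of convergence in dimension three}

Loss of nonexpansivity does not by itself prevent convergence. The next theorem shows that convergence does fail, and determines the scale at which this happens in our examples.

\begin{theorem}\label{main}
Let $k\ne0$, $m\ge3$, $\lambda\in(0,1)$ and $o\in M_k^3$, and let $U$ be the closed ball of radius $1/\sqrt{|k|}$ about $o$. There is a constant $c=c(k,m,\lambda)>0$ such that the following holds for every sufficiently large integer $N$. There are three totally geodesic planes $\Pi_1,\Pi_2,\Pi_3$ through $o$, with pairwise angles between $c/N$ and $1/(cN)$, for which the sets
\[
C_i=\Pi_i\cap U\quad(i\le3),\qquad C_i=U\quad(3<i\le m)
\]
have intersection $\{o\}$ and the mapping $T$ in (\ref{method}) has these properties.
\begin{itemize}
\item[(1)] There is an $N$-periodic orbit within distance $c^{-1}N^{-1/6}$ of $\bar o$. Its shadow sequence is not constant and never takes the value $o$.
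\item[(2)] Every orbit that starts within distance $cN^{-1/6}$ of $\bar o$ converges to $\bar o$.
\end{itemize}
\end{theorem}

When the planes nearly coincide, the iterates turn slowly about $\bar o$. Averaging reduces their squared distance from $\bar o$ by a fraction of order $1/N$ in each turn. We shall find loops of size $r$ on which curvature increases it by a fraction of order $r^6$, and then balance the two effects. Reducing to a slow flow and integrating an energy over an unperturbed loop are classical devices of averaging theory \cite{SVM}. We prove the estimates that we need.

We first fix notation. Let $o=(1,0,0,0)$. Write the points of $\Sigma$ near $o$ as $X=(X_0,s,0)$, with $s\in\R^2$ and $X_0=\sqrt{1-k|s|^2}$. For $i=1,2,3$ put
\[
n_i=\sqrt{2/3}\,\bigl(\cos(2\pi i/3),\sin(2\pi i/3)\bigr),\qquad g_i=\sqrt m\,Gn_i,
\]
where $G$ is a symmetric $2\times2$ matrix with $\|G-I\|\le1/2$. Note that $\sum n_i=0$ and $\sum n_in_i^{\top}=I$. We identify $g_i$ with $(0,g_i,0)\in\R^4$ and define
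\[
\Pi_i=\Bigl\{a\in M:\Bigl\langle a,\,e-\frac{\varepsilon}{2\lambda}g_i\Bigr\rangle=0\Bigr\}.
\]
For small $\varepsilon>0$, the angles between these planes are comparable to $\varepsilon$, uniformly in $G$. The $g_i$ span $\R^2$ and have sum zero, so $\bigcap_iC_i=\{o\}$. Near $o$, the mapping $R_{C_i}$ is the linear reflection in $\Pi_i$ if $i\le3$, and the identity if $i>3$. Hence $T=T_\varepsilon$ fixes $\bar o$ and is smooth in $(x,\varepsilon,G)$ near $x=\bar o$, $\varepsilon=0$.

The Fermi coordinates $(s_i,\rho_i)_i$ identify a neighborhood of $\bar o$ with a neighborhood of $0$ in $\R^{3m}$, and they are orthonormal at $0$. Let $Z$ be the four-dimensional subspace given by
\[
s_1=\dots=s_m=p/\sqrt m,\qquad \rho_i=n_i\cdot q\quad(i\le3),\qquad\rho_i=0\quad(i>3),
\]
where $q,p\in\R^2$. Then $u=(q,p)$ is an orthonormal coordinate on $Z$. We write $x=(u,v)$ with $v\in Z^\perp$. By Lemma \ref{jacobi}, $T_0$ fixes the points of $Z$ near $0$.

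Put $f_i(X)=\langle g_i,X\rangle$ for $i\le3$, and $f_i=0$ for $i>3$. For $i\le3$, the gradient of $f_i$ on $\Sigma$ is $\nabla f_i=g_i-kf_iX$. Since $\sum_if_i=0$, the equations
\begin{equation}\label{flow}
\dot X=W:=-\frac1H\sum_i\rho_i\nabla f_i(X),\qquad\dot\rho_i=f_i(X),\qquad\text{where } H=\sum_{i=1}^mh(\rho_i),
\end{equation}
define a vector field $V$ on $Z$ near $0$. Its linear part is $V^0(q,p)=(Gp,-Gq)$.

\begin{lemma}\label{field}
At each $x\in Z$ near $0$ there is a vector $w$ such that
\[
(dT_0-I)w+\partial_\varepsilon T_\varepsilon x\big|_{\varepsilon=0}=V(x).
\]
\end{lemma}

\begin{proof}
Let $i\le3$. The derivative at $\varepsilon=0$ of the reflection of a point $y$ in $\Pi_i$ is $\lambda^{-1}(\langle y,g_i\rangle e+\langle y,e\rangle g_i)$. For $y=(\cs\rho_i)X-(\sn\rho_i)e$, this equals
\[
\lambda^{-1}\bigl[f_i\,\bigl((\cs\rho_i)e-k(\sn\rho_i)X\bigr)-(\sn\rho_i)\nabla f_i\bigr].
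\]
In Fermi coordinates at $(X,\rho_i)$, this is the vector $\lambda^{-1}(-\tn\rho_i\,\nabla f_i,f_i)$. The last formula also holds for $i>3$, where it gives zero.

At a pair of coinciding points, the differential of a geodesic convex combination is the corresponding linear combination. So, for $w=(\xi_i,0)_i$, Lemma \ref{jacobi} shows that the $i$th component of the left-hand side in the statement is
\[
\bigl(2\lambda(\bar\xi-\xi_i)-\tn\rho_i\,\nabla f_i,\ f_i\bigr).
\]
Choose $2\lambda\xi_i=-W-\tn\rho_i\,\nabla f_i$. Then $2\lambda\sum_ih(\rho_i)\xi_i=-HW-\sum_i\rho_i\nabla f_i=0$. Thus $\bar\xi=0$, and the $i$th component is $(W,f_i)$.
\end{proof}

For small $r>0$ put $V^r(u)=r^{-1}V(ru)$. Identifying $\R^2$ with $\mathbb C$, let
\[
u_*=(q_*,p_*)=(3e^{\ii\psi},\ \ii e^{\ii\psi}),\qquad\psi=-k\pi/12.
\]
For $r\ge0$, let $u^r(t)$ be the trajectory of $V^r$ starting at $u_*$. The linear flow preserves $|u_*|=\sqrt{10}$, so $|u^r(t)|\le4$ on $[0,2\pi]$ when $r$ is small. From now on, implied constants depend only on $m$ and $\lambda$.

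\begin{lemma}\label{energy}
There is a smooth function $E(u)=|u|^2+O(|u|^4)$ near $0\in Z$ with $dE(V)=O(|u|^8)$, such that $E^r(u)=r^{-2}E(ru)$ satisfies
\[
E^r(u^r(2\pi))-E^r(u_*)=r^6\Bigl(\frac{16\pi}{189m}+O(r+\|G-I\|)\Bigr).
\]
\end{lemma}

\begin{proof}
Put $Q=\rho_1^2+\rho_2^2+\rho_3^2=|q|^2$ and $J=\rho_1\rho_2\rho_3$. Since $\rho_1+\rho_2+\rho_3=0$, we have $\sum\rho_i^4=Q^2/2$ and $\sum\rho_i^6=Q^3/4+3J^2$. By (\ref{h}),
\[
H=H_0(Q)-\frac{2k}{315}J^2+O(Q^4),\qquad H_0(Q)=m-\frac{kQ}3-\frac{Q^2}{90}-\frac{kQ^3}{1890}.
\]
Define
\[
E=-2mk\log X_0+m\int_0^Q\frac{d\tau}{H_0(\tau)}=|p|^2+|q|^2+O(|u|^4).
\]
From (\ref{flow}) we get $\dot X_0/X_0=kH^{-1}\sum_i\rho_if_i=k\dot Q/(2H)$. Therefore
\begin{equation}\label{Edot}
\dot E=m\dot Q\Bigl(\frac1{H_0}-\frac1H\Bigr)=-\frac{2k}{315m}J^2\dot Q+O(|u|^{10}).
\end{equation}

We integrate $J^2\dot Q$ along the trajectory with $r=0$ and $G=I$. On it,
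\[
q(t)=e^{\ii\psi}(2e^{\ii t}+e^{-\ii t}),\qquad \dot Q=-8\sin2t.
\]
Also $J=\frac14(2/3)^{3/2}\re q^3$, so $J^2=(Q^3+\re q^6)/108$. The term $Q^3\dot Q$ has integral zero. The coefficients of $e^{2\ii t}$ and $e^{-2\ii t}$ in $(2e^{\ii t}+e^{-\ii t})^6$ are $240$ and $60$, and $e^{6\ii\psi}=-k\ii$. Hence
\[
\int_0^{2\pi}J^2\dot Q\,dt=\frac1{108}\re\bigl(-8\pi\ii\,(240-60)\,e^{6\ii\psi}\bigr)=-\frac{40\pi k}3 .
\]
For general $r$ and $G$, the curve $u^r$ and its derivative differ from those just used by $O(r+\|G-I\|)$ on $[0,2\pi]$. Integrating (\ref{Edot}) along $ru^r(t)$ gives the result.
\end{proof}

Next we compare the iteration with the flow. Set $F^r_\varepsilon(x)=r^{-1}T_\varepsilon(rx)$ for $|u|\le5$ and $|v|\le1$. This family extends smoothly to $r=0$, where it is the differential of $T_\varepsilon$ at $0$. Thus $F^0_\varepsilon=(1-\lambda)I+\lambda\Omega_\varepsilon$, where $\Omega_\varepsilon$ is a product of two orthogonal reflections. Consequently,
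\begin{equation}\label{loss}
|F^0_\varepsilon x|^2=|x|^2-\frac{1-\lambda}{\lambda}\,|F^0_\varepsilon x-x|^2 .
\end{equation}
For $\varepsilon=0$, the reflections are in the diagonal subspace $Y$ of $\R^{3m}$ and in $Y'=\{\rho_1=\rho_2=\rho_3=0\}$. The fixed space of their product is $(Y\cap Y')\oplus(Y^\perp\cap Y'^\perp)=Z$. So $F_0^0$ preserves $Z^\perp$, and by (\ref{loss}) it has norm less than $1$ there.

Write $F^r_\varepsilon(u,v)=(u^+,v^+)$. In the next formulas, partial derivatives are taken at $v=0$, $\varepsilon=0$. By continuity, there is $\vartheta<1$ such that $\|\partial_vv^+\|\le\vartheta$ for all small $r\ge0$. Define
\[
B^r(u)=\partial_vu^+\,(I-\partial_vv^+)^{-1},\qquad\tilde u=u+B^r(u)v,\qquad\tilde u^+=u^++B^r(u^+)v^+ .
\]
Note that $B^0=0$ and that $B^r(u)$ depends only on $ru$.

\begin{lemma}\label{track}
Uniformly in $G$ and in small $r\ge0$,
\begin{equation}\label{step}
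\tilde u^+=\tilde u+\varepsilon V^r(\tilde u)+O(\varepsilon^2+|v|^2).
\end{equation}
Moreover, there is a constant $c_0$ such that, for large $N$ and $\varepsilon=2\pi/N$, every orbit $(u_j,v_j)$ of $F^r_\varepsilon$ with $u_0=u_*$ and $|v_0|\le c_0\varepsilon$ satisfies
\[
|v_j|\le c_0\varepsilon,\qquad u_j=u^r(j\varepsilon)+O(\varepsilon)\qquad(0\le j\le N),
\]
with the same uniformity.
\end{lemma}

\begin{proof}
We have $F_0^r(u,0)=(u,0)$, and the row of operators $(I,\ B^r(u))$ annihilates the range of $dF^r_0-I$ at this point. Applying this row to the rescaled identity of Lemma \ref{field} gives
\[
V^r(u)=\partial_\varepsilon u^++B^r(u)\,\partial_\varepsilon v^+ .
\]
By continuity, this holds for $r=0$ too. Since $u^+-u$ and $v^+$ are $O(\varepsilon+|v|)$, Taylor's formula yields
\[
\tilde u^+-\tilde u=(u^+-u)+B^r(u)(v^+-v)+O(\varepsilon^2+|v|^2)=\varepsilon V^r(u)+O(\varepsilon^2+|v|^2).
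\]
As $\tilde u-u=O(|v|)$, this proves (\ref{step}).

Taylor's formula also gives $|v^+|\le\vartheta|v|+c_1(\varepsilon+|v|^2)$ for a constant $c_1$. With $c_0=2c_1/(1-\vartheta)$, the condition $|v|\le c_0\varepsilon$ is therefore preserved for small $\varepsilon$, as long as $|u|\le5$. By (\ref{step}), the points $\tilde u_j$ then follow Euler's scheme for $V^r$ with an error $O(\varepsilon^2)$ in each step. The discrete Gronwall inequality gives $u_j=u^r(j\varepsilon)+O(\varepsilon)$ for $j\varepsilon\le2\pi$. In particular, $|u_j|\le5$ persists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) Let $\varepsilon=2\pi/N$ and $r_1=(\kappa\varepsilon)^{1/6}$, where the constant $\kappa$ is chosen below. Write $G=I+S$. Consider the compact convex set
\[
\mathcal K=\{(S,v_0,r): S=S^\top,\ \|S\|\le\sqrt{r_1},\ |v_0|\le c_0\varepsilon,\ 0\le r\le r_1\}.
\]
Each of its points determines $(u_N,v_N)=(F_\varepsilon^r)^N(u_*,v_0)$ continuously.

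The flow of $V^0$ at time $2\pi$ sends $(q,p)$ to
\[
\bigl(\cos(2\pi S)q+\sin(2\pi S)p,\ -\sin(2\pi S)q+\cos(2\pi S)p\bigr).
\]
So Lemma \ref{track} gives, for large $N$,
\begin{equation}\label{return}
u_N=u_*+\Lambda S+O(r_1),\qquad\text{where }\Lambda S=2\pi(Sp_*,-Sq_*).
\end{equation}
The vector $\Lambda S$ is orthogonal to $u_*$ because $S$ is symmetric. The mapping $\Lambda$ is injective because $q_*$ and $p_*$ are independent. Thus $\Lambda$ is an isomorphism from the three-dimensional space of symmetric matrices onto $u_*^\perp\subset Z$.

Let $\pr$ be the orthogonal projection of $Z$ onto $u_*^\perp$, and let $\chi$ be the nearest point retraction of $\R$ onto $[0,r_1]$. By (\ref{return}) and Lemma \ref{track}, the mapping
\[
(S,v_0,r)\longmapsto\bigl(S-\Lambda^{-1}\pr u_N,\ v_N,\ \chi(r+|u_*|-|u_N|)\bigr)
\]
sends $\mathcal K$ into itself for large $N$. By Brouwer's theorem it has a fixed point. At this point $v_N=v_0$ and $u_N=\tau u_*$, with $\tau$ close to $1$.

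If $\tau>1$, the third coordinate forces $r=0$. This is impossible, since by (\ref{loss}) the mapping $F^0_\varepsilon$ does not increase norms. If $\tau<1$, the third coordinate forces $r=r_1$. Then Lemmas \ref{energy} and \ref{track} give
\[
E^r(\tau u_*)-E^r(u_*)=\kappa\varepsilon\Bigl(\frac{16\pi}{189m}+O(\sqrt{r_1})\Bigr)+O(\varepsilon),
\]
with implied constants independent of $\kappa$. Fix $\kappa$ so large that the right-hand side is positive for all large $N$. This is again a contradiction, because $\tau\mapsto E^r(\tau u_*)$ is increasing near $1$ for small $r$.

Hence $\tau=1$ and $(u_N,v_N)=(u_*,v_0)$. By Lemma \ref{track}, the orbit is not constant. Since (\ref{loss}) excludes nonconstant periodic orbits of $F^0_\varepsilon$, we have $r>0$. So $x^j=r(u_j,v_j)$ is an $N$-periodic orbit of $T$, at distance $O(N^{-1/6})$ from $\bar o$.

By Lemma \ref{jacobi} and the smoothness of $\mu$, the $s$-coordinate of $\mu(x^j)$ is
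\[
\frac r{\sqrt m}\bigl(p_*\cos j\varepsilon-q_*\sin j\varepsilon+O(\sqrt{r_1})\bigr),\qquad 0\le j\le N.
\]
For large $N$, this is never zero and is not constant in $j$.

(2) We prove the assertion for every $G$ with $\|G-I\|\le1/2$ and every small $\varepsilon>0$. Put
\[
\mathcal E^r(u,v)=E^r(\tilde u)+|v|^2,\qquad\Gamma^r(u,v,\varepsilon)=\mathcal E^r(u^+,v^+)-\mathcal E^r(u,v).
\]
These functions extend smoothly to $r=0$, and $\mathcal E^0(x)=|x|^2$. Moreover, $\mathcal E^r(x)=r^{-2}\mathcal E(rx)$ for a single function $\mathcal E$, which satisfies $|x|^2/2\le\mathcal E(x)\le2|x|^2$ near $0$.

Expand $\Gamma^r-\Gamma^0$ in $(v,\varepsilon)$ at $(0,0)$. The constant term is zero. By (\ref{step}), the linear term is $\varepsilon\,dE^r(V^r)(u)$, which is $O(\varepsilon r^6)$ by Lemma \ref{energy}. The second derivatives are $O(r)$. Therefore
\begin{equation}\label{gamma}
\Gamma^r=\Gamma^0+O(\varepsilon r^6)+O\bigl(r(\varepsilon^2+|v|^2)\bigr).
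\end{equation}

Let $|x|=1$. The $Z$-component of $F^0_\varepsilon x-x$ is $\varepsilon V^0(u)+O(\varepsilon|v|+\varepsilon^2)$, and $|V^0(u)|\ge|u|/2$. The $Z^\perp$-component has norm at least $(1-\vartheta)|v|-O(\varepsilon)$. Use the first estimate when $|v|$ is below a small constant, and the second otherwise. In both cases $\varepsilon=O(|F^0_\varepsilon x-x|)$. The second estimate then gives $|v|=O(|F^0_\varepsilon x-x|)$ as well. By (\ref{loss}), there is $c_2>0$ such that $\Gamma^0\le-3c_2(\varepsilon^2+|v|^2)$.

It follows from (\ref{gamma}) that there is $c_3>0$ such that $\Gamma^r\le-c_2\varepsilon^2$ whenever $|x|=1$ and $r\le c_3\varepsilon^{1/6}$. In the original scale, this says that
\[
\mathcal E(Tx)\le\mathcal E(x)-c_2\varepsilon^2|x|^2\qquad\text{for }|x|\le c_3\varepsilon^{1/6}.
\]
An orbit starting in the ball of half this radius therefore stays in the larger ball, and $\mathcal E$ decreases geometrically to zero along it.
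\end{proof}

The space $M_k^3$ is totally geodesic in $M_k^n$ for $n\ge3$, so the cycles exist in all these dimensions. They also survive a reversal of the order of the two reflections. Indeed, near $\bar o$ the reflection in $C_1\times\dots\times C_m$ is an isometric involution, and it conjugates the two versions of $T$.

\subsection{Cycles in the hyperbolic plane}

The loop used above needs two directions along the planes and one across them. In dimension two we work at a large scale instead. There a geodesic can follow an axis for a long way and then leave it, as in a tree.

\begin{theorem}\label{plane}
Let $k<0$ and $\lambda=1/2$. There is $m_0$ such that, for every $m\ge m_0$, there are compact convex sets $C_1,\dots,C_m\subseteq M_k^2$, not necessarily distinct, with exactly one common point $o$, for which $T$ has a $14$-periodic orbit with $14$ distinct shadows. The sets can be chosen so that all these shadows are as far from $o$ as we wish.
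\end{theorem}

\begin{proof}
{\it A periodic sequence of numbers.} Indices $j$ are taken modulo $14$. For $t\in\R^{14}$ put
\[
\beta=\frac1{14}\sum_jt_j,\qquad\alpha_j=2t_{j+1}-2t_j+t_{j-1}.
\]
With $\delta=4^{-10}$, consider the point
\[
t_1=-4,\quad t_2=-\frac92+\frac\delta2,\quad t_3=-3+\frac\delta2,\quad t_4=-\frac54+\frac\delta4,\quad t_j=-4^{4-j}\quad(5\le j\le14).
\]
Substitution gives $\alpha_1=\alpha_2=\alpha_3=\alpha_4=-1$ and $-0.94<\beta<-0.93$. For $5\le j\le14$ we have $t_{j-1}\le4t_j$, so $\alpha_j-2t_j\le2t_{j+1}<0$. Thus
\begin{equation}\label{strict}
\begin{gathered}
t_1,\dots,t_{14},\beta\ \text{ are distinct points of }(-5,0),\qquad\beta>-1,\\
\max\{\alpha_j,-1\}<2t_j\qquad(5\le j\le14).
\end{gathered}
\end{equation}
Keep the other coordinates fixed, and let $(t_2,\dots,t_5)$ vary in a closed box $\mathcal B$, centered at the above values, on which (\ref{strict}) still holds. The affine mapping $(t_2,\dots,t_5)\mapsto(\alpha_1,\dots,\alpha_4)$ is triangular and invertible. All estimates below are uniform on $\mathcal B$.

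Let $\nu=\lfloor m/4\rfloor$ and $\ell=m-2\nu-1$. Define $14$-periodic sequences $(w_j)$ and $(b_j)$ by
\begin{equation}\label{balance}
w_1=-400\nu,\qquad w_{j+1}=w_j+\beta-t_j,\qquad\ell(t_{j-1}-t_j)+(w_j-t_j)+2\nu b_j=0.
\end{equation}
For large $m$ we have $|b_j-200|\le6$. Moreover, as $m\to\infty$,
\begin{equation}\label{limit}
t_{j+1}+b_{j+1}-b_j=t_{j+1}+\frac{\ell}{2\nu}(t_{j+1}-2t_j+t_{j-1})+\frac{t_{j+1}-\beta}{2\nu}\longrightarrow\alpha_j .
\end{equation}

{\it The orbit.} We use the upper half-plane model and its unit speed geodesic $\gamma(t)=\tanh t+\ii\sech t$. Let $\iota$ be the reflection in $\gamma$. For large $L$ put
\[
o=\gamma(L\beta),\qquad\mu_j=\gamma(Lt_j)=p_j+\ii h_j,\qquad r_j=Lb_j\coth(L|t_j|),
\]
\[
H_j=h_je^{r_j},\qquad x_j=p_j+\ii H_j,\qquad\eta_j=\frac{h_jH_{j+1}}{H_j}=h_{j+1}e^{r_{j+1}-r_j}.
\]
As $L\to\infty$, the quantity $L^{-1}\log\eta_j$ tends to the left-hand side of (\ref{limit}). It is therefore uniformly as close to $\alpha_j$ as we wish, if first $m$ and then $L$ are large. By Brouwer's theorem, a sufficiently small continuous perturbation of an invertible affine mapping on $\mathcal B$ still attains the value of that affine mapping at the center. So we can choose $t$ such that
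\begin{equation}\label{eta}
\eta_1=\eta_2=\eta_3=\eta_4=e^{-L},\qquad\eta_j=o(e^{2Lt_j})\quad(5\le j\le14).
\end{equation}
The second assertion, as $L\to\infty$, follows from (\ref{strict}).

The $j$th point of the orbit has the following $m$ components: $\nu$ copies of $x_j$, $\nu$ copies of $\iota x_j$, one copy of $\gamma(Lw_j)$, and $\ell$ copies of $\gamma(Lt_{j-1})$. The vector $\log_{\mu_j}x_j$ points vertically upwards and has length $r_j$. Its component along $\gamma$ is $r_j\tanh(L|t_j|)=Lb_j$. Its other component is cancelled by that of $\log_{\mu_j}\iota x_j$. By (\ref{karcher}) and (\ref{balance}), the Karcher mean of the $m$ components is $\mu_j$.

To the component $\gamma(Lw_j)$ we assign the set $\{o\}$. Then (\ref{method}) sends it to $\gamma(Lw_{j+1})$. To the last $\ell$ components we assign a closed disc containing $o$ and all the points $\gamma(L(2t_j-t_{j-1}))$. Then (\ref{method}) sends them to $\gamma(Lt_j)$. Now put
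\[
y_j=\sigma_{\mu_j}x_j=p_j+\ii h_j^2/H_j,\qquad z_j=\sigma_{x_{j+1}}x_j,
\]
and let $a_j$ be the midpoint of $[y_j,z_j]$. Let $C$ be the convex hull of $a_1,\dots,a_{14}$ and $o$, which is a compact polygon. We assign $C$ to the components $x_j$, and $\iota C$ to the components $\iota x_j$.

It remains to prove that $P_Cy_j=a_j$. Indeed, then $R_Cy_j=z_j$, and the midpoint of $[x_j,z_j]$ is $x_{j+1}$.

{\it The projections.} Introduce one more index $*$, with $t_*=\beta$ and $a_*=o=p_*+\ii\eta_*$. The projection of $y_j$ onto the convex half-plane $\{d(\cdot,z_j)\le d(\cdot,y_j)\}$ is $a_j$. So it suffices to show that this half-plane contains $a_l$ for each $l\in\{1,\dots,14,*\}$ with $l\ne j$. By the distance formula, this means
\begin{equation}\label{goal}
\frac{\im y_j}{\im z_j}\,|a_l-z_j|^2\le|a_l-y_j|^2 .
\end{equation}

For large $L$ we have $e^{188L}\le H_j\le e^{207L}$, and hence $\eta_l\le e^{19L}$. The formula
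\[
z_j=p_{j+1}-\frac{H_{j+1}^2}{p_j-p_{j+1}+\ii H_j}
\]
gives
\[
|\re z_j|\le2e^{38L},\qquad\im z_j\ge\tfrac12e^{169L},\qquad\im y_j\,\im z_j=\eta_j^2\bigl(1+O(e^{-376L})\bigr).
\]
Also $\im y_j\le e^{-188L}$. The hyperbolic midpoint of two points $y$ and $z$ is
\[
\frac{\re y\,\im z+\re z\,\im y}{\im y+\im z}+\ii\,\frac{|y-\bar z|\sqrt{\im y\,\im z}}{\im y+\im z}.
\]
Therefore $a_j=p_j+\ii\eta_j+O(e^{-200L})$. Up to errors $O(e^{-100L})$, the left-hand side of (\ref{goal}) is $\eta_j^2$, and the right-hand side is $(p_l-p_j)^2+\eta_l^2$.

Since $t_l\ne t_j$,
\[
|p_l-p_j|=(2+o(1))\,e^{2L\max\{t_l,t_j\}}\ge e^{-10L}.
\]
If $j$ or $l$ belongs to $\{5,\dots,14\}$, then (\ref{strict}) and (\ref{eta}) give $\eta_j=o(|p_l-p_j|)$. Otherwise $\eta_l\ge e^{-L}=\eta_j$, where for $l=*$ we use $\beta>-1$. In both cases,
\[
(p_l-p_j)^2+\eta_l^2-\eta_j^2\ge\tfrac12e^{-20L}.
\]
This proves (\ref{goal}) for large $L$. Finally, the shadows $\mu_j$ are distinct, and $d(\mu_j,o)=L|t_j-\beta|\to\infty$.
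\end{proof}

The number $m_0$ obtained in this way is large, although at most four different sets are used. The Euclidean convergence theorem \cite{LM}, together with Proposition \ref{two} and Theorems \ref{main} and \ref{plane}, gives the following.

\begin{cor}
Let $k\le0$ and $\lambda=1/2$. Say that the parallel AAR method \emph{succeeds for $m$ sets} in $M_k^n$ if its shadow sequence converges to a common point for every starting point and every $m$-tuple of closed convex sets with nonempty intersection.
\begin{itemize}
\item[(1)] If $k<0$, $n\ge3$ and $m\ge2$, the method succeeds for $m$ sets if and only if $m=2$.
\item[(2)] The method succeeds for every $m\ge2$ if and only if $k=0$ or $n=1$.
\end{itemize}
\end{cor}

\section{Appendix: A mean that restores convergence of the shadows}

The failure described above comes from the choice of mean. Let $k=\pm1$. The {\it linear centroid} $\omega(x)$ of $x\in M^m$ is the point of $M$ that is a positive multiple of the vector $x_1+\dots+x_m$. This classical notion is studied in \cite{Ga}. It is used in place of the Karcher mean, under the name $\cosh$-center of mass, in \cite{GLM}. For $m=2$ it is the midpoint.

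For $a\in M$ put
\[
\Psi_a(x)=\sum_{i=1}^mk\bigl(1-\cs d(x_i,a)\bigr)=mk-\Bigl\langle\sum_{i=1}^mx_i,\,a\Bigr\rangle .
\]
Each term of the first sum is nonnegative. The second expression shows that $\omega(x)$ is the unique minimizer of $a\mapsto\Psi_a(x)$.

\begin{theorem}
Let $k=\pm1$ and $\lambda\in(0,1)$, and let $C_1,\dots,C_m\subseteq M_k^n$ be closed convex sets with a common point $o$. Let $x^0\in M^m$, and if $k=1$ assume that $\Psi_o(x^0)<1$. Then the iteration (\ref{method}), with $\omega$ in place of $\mu$, is well defined. Moreover, $\sum_jd(x^j,x^{j+1})^2<\infty$, and $(\omega(x^j))$ converges to a point of $\bigcap_iC_i$.
\end{theorem}

\begin{proof}
Let $a\in\bigcap_iC_i$ and $x\in M^m$, with $\Psi_a(x)<1$ if $k=1$. Then $\omega=\omega(x)$ is defined. By (\ref{linear}), the symmetry $\sigma_\omega$ is linear and fixes the vector $\sum_ix_i$. Hence the points $y_i=\sigma_\omega x_i$ satisfy $\Psi_a(y)=\Psi_a(x)$. In particular, $d(y_i,a)<\pi/2$ if $k=1$. By Proposition \ref{fn}, the points $z_i=R_{C_i}y_i$ satisfy $\Psi_a(z)\le\Psi_a(x)$.

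Along a unit speed geodesic, the second derivative of $k(1-\cs d(\cdot,a))$ is $\cs d(\cdot,a)$. On $[x_i,z_i]$ this is at least $b$, where $b=1$ if $k=-1$, and $b=1-\Psi_a(x)$ if $k=1$. Here we use the convexity of spherical balls of radius less than $\pi/2$. So the next iterate $x^+$ satisfies
\begin{equation}\label{fejer}
\Psi_a(x^+)\le\Psi_a(x)-\frac b2\,\lambda(1-\lambda)\sum_id(x_i,z_i)^2 .
\end{equation}
Taking $a=o$ shows that the iteration is well defined, that it stays in the compact set $\{\Psi_o\le\Psi_o(x^0)\}$, and that its steps are square summable.

Let $x$ be a cluster point of $(x^j)$. By continuity, $z_i=x_i$ for each $i$ at this point. We have $\Psi_{\omega(x)}(x)\le\Psi_o(x)$, so $d(x_i,\omega(x))<\pi/2$ if $k=1$. By (\ref{linear}), the vector $x_i+y_i=z_i+y_i$ is then a positive multiple of both $\omega(x)$ and $P_{C_i}y_i$. Hence $\omega(x)\in\bigcap_iC_i$. If $k=1$, we also have $\Psi_{\omega(x)}(x^j)<1$ for some $j$. Thus (\ref{fejer}) applies with $a=\omega(x)$ from some index on, and $(\Psi_{\omega(x)}(x^j))$ converges.

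Now let $x$ and $x'$ be two cluster points, with centroids $a$ and $a'$. Then
\[
\Psi_a(x)=\Psi_a(x')\ge\Psi_{a'}(x')=\Psi_{a'}(x)\ge\Psi_a(x).
\]
Equality holds throughout, and the uniqueness of the minimizer gives $a=a'$. So $(\omega(x^j))$ converges to a point of $\bigcap_iC_i$.
\end{proof}

\end{document}
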